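# Irreversibility of decoder-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer defines a distribution over texts by predicting tokens from left to right. The same distribution can be factored from right to left, with the same entropy. We ask whether the reversed distribution is again within reach of a small decoder, perhaps a much deeper one.

We prove unconditionally that it need not be. There is a **one-layer** decoder of polylogarithmic width whose $n$-bit texts have perplexity $1+o(1)$. On the reversed texts, every $L$-layer decoder of width $n^{1/L-\varepsilon}$ has perplexity at least $2-o(1)$, essentially that of a fair coin. One distribution works for all constants $L$ and $\varepsilon$. At subpolynomial width, the bound survives $n^{1-\varepsilon}$ steps of chain of thought before each prediction.

Two consequences follow: (1) at any fixed depth, reversal can multiply the best achievable loss by a polynomial factor; (2) if the prompt of a one-layer model is hidden, no small decoder of constant depth can predict its output.

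The technical core is a generator in which each output bit reads only $O(\log^3 n)$ seed bits, and which these decoders cannot predict with more than exponentially small advantage.

## 1 Introduction

Decoder-only Transformers are trained to predict each token from those before it. Information theory does not favor this direction, since a source has the same entropy whichever end one starts from. Trained models do show a preference: their loss on natural language is slightly lower forward than backward [PWH24]. We study a representational question behind this observation. *If a small decoder generates a distribution, can some small decoder model its reversal?*

Chen, Peng and Wu [CPW25] proved the first unconditional lower bound for multi-layer decoders. Their argument depends on the order of the prompt, which lists large tables first and a short query last. This suggests a negative answer, but two things are missing.

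First, their bound concerns one token of a worst-case prompt, so it says little about average loss. Second, the known Transformers for their task get deeper as the depth to be ruled out grows. Our question calls for one fixed shallow decoder that defeats all deeper ones. As in cryptography, the hard instance must be cheaper than the adversary.

**Width and loss.** A decoder with $H$ heads, head dimension $d$ and precision $p$ has *width* $B=Hdp$. As in [CPW25], it is *small* if $B=n^{o(1)}$. Our tokens are bits. The *loss* of a decoder $\mathcal A$ on a distribution over $\{0,1\}^n$ is
$$\sum_{t=0}^{n-1}\mathbb E\big[-\log_2 \mathcal A(x_{t+1}\mid x_1,\dots,x_t)\big],$$
and its perplexity is $2^{\mathrm{loss}/n}$. Always answering $1/2$ gives loss $n$.

### 1.1 Our result

**Theorem 1.1 (Irreversibility).** *For all large $n$, there is a distribution $\mathcal D_n$ over $\{0,1\}^n$ with the following properties.*

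1. *A one-layer decoder of width $O(\log^5 n)$ generates $\mathcal D_n$ exactly, with loss at most $n/\log n$.*
2. *Fix constants $L\ge1$ and $\varepsilon>0$, and let $n$ be large. Consider an $L$-layer decoder of width $B$ that takes $T$ steps of chain of thought before each prediction. If $(T+1)B^L\le n^{1-\varepsilon}$, then its loss on the reversal of $\mathcal D_n$ is at least $n-n/\log n-1$.*

A text from $\mathcal D_n$ is a random seed followed by output of the next generator. The *advantage* of a decoder on a bit is $|2\rho-1|$, where $\rho$ is the expected probability that it assigns to the true value.

**Theorem 1.2 (A local unpredictable generator).** *For all large $n$ and all $2\le R\le\sqrt n$, there is a map $G:\{0,1\}^{\lfloor n/R\rfloor}\to\{0,1\}^n$ such that:*

1. *Each output bit depends on $O(\log^3 n)$ input bits.*
2. *Let $0<\varepsilon<1$, $n\ge n_0(\varepsilon)$ and $1\le L\le\frac{\varepsilon}{4}\log\log n$, and suppose that*
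$$(T+1)\,B^L R^{L+1}\le n^{1-\varepsilon}.$$
*For a uniform seed $\sigma$, present any interval of $G(\sigma)$, in either direction, to an $L$-layer decoder of width $B$ with $T$ steps of chain of thought. Its advantage on every bit is at most $2^{-n^{\varepsilon/2}}$.*

**Comparison with earlier bounds.** The bound of [CPW25] holds up to width $n^{2^{-4L}}$, for exact computation of one token without chain of thought. Theorem 1.2 reaches width $n^{1/L-\varepsilon}$, holds on average at every position, and allows chain of thought. The main difference is that the hard text is produced by a single layer.

**Limits of the statement.** One layer is the minimum: a decoder without attention is a Markov chain, and so is its reversal. The gap in loss is the largest possible up to $o(n)$. The seed must be polynomially long, because an $s$-bit seed can be defeated with one layer of width $O(s\log n)$ (Proposition A.1). We do not know whether the exponent $1/L$ is tight for $\mathcal D_n$ when $L\ge2$.

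**Predicting and distinguishing.** We do not prove that decoders cannot distinguish $G(\sigma)$ from uniform. Yao's hybrid argument [Yao82] turns a distinguisher into a predictor that uses up to $n$ extra positions, while our bound tolerates only $n^{1-\varepsilon}$.

### 1.2 Applications

#### Application 1: A polynomial gap in loss

Once the depth of the reader is fixed, the entropy can be made polynomially small.

**Corollary 1.3.** *Fix $L\ge1$ and let $\gamma=1/(2L+2)$. For large $n$, a one-layer decoder of polylogarithmic width generates a distribution with loss at most $n^{1-\gamma}$. On its reversal, every $L$-layer decoder of width at most $n^{\gamma}$ has loss at least $n-n^{1-\gamma}-1$.*

#### Application 2: Imitating a model whose prompt is hidden

Suppose a student knows a teacher's weights and sees its output, but does not see its prompt. A short prompt can cause only a few surprises, so one may hope that the student learns to follow the teacher in context. This can fail even when the student is far deeper and wider.

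**Corollary 1.4.** *Let $s=\lfloor n/\log n\rfloor$. There is a one-layer decoder of polylogarithmic width that continues an $s$-bit prompt deterministically for $n-s$ bits, with the following property. When the prompt is uniform and hidden, (1) an unrestricted predictor makes at most $s$ mistakes on the continuation, while (2) every small constant-depth decoder makes at least $(n-s)/2-1$ mistakes in expectation, for large $n$.*

### 1.3 Technique overview

**Removing one layer.** Cut the context into a distant part $P$, a recent part $M$ and a short end $E$. We show that any bounded function of $r$ layers at $E$ is a linear combination of products
$$(\text{function of }P)\cdot(\text{function of }r-1\text{ layers at }M)\cdot(\text{parity of bits in }E).$$
The coefficients have total magnitude roughly $2^{B|E|}$, ignoring factors of $r$ and $\log n$ in the exponent.

Suppose that $M$ uses fresh randomness that $P$ does not. Cauchy–Schwarz then deletes the first factor and leaves two copies of $M$, each with $r-1$ layers. We repeat with $M$ in the role of $E$. After $L$ rounds, on geometrically growing windows, no attention is left.

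**The obstacle.** To pay for the coefficients, a round must fail with probability below $2^{-B|E|}$. But the bit to be predicted reads only polylogarithmically many seed bits. Two copies agree on all of these with probability at least $2^{-\mathrm{polylog}(n)}$, which is far too large. Moreover, the context consists of other outputs of the same generator, and these carry a great deal of information about the seed.

**Masks and multipliers.** At each scale, our generator applies the map
$$(v_0,v_1)\longmapsto a+v_0+b\,v_1$$
at every position. The *mask* $a$ and the *multiplier* $b$ have bounded independence across a window, and each window has its own seeds.

The mask makes every parity on few positions vanish exactly, so the size of its coefficient is irrelevant. A parity on many positions must meet a position where the two copies have different multipliers. This holds for all such parities at once, outside an exponentially unlikely event. At that position, $v_0+bv_1$ and $v_0+b'v_1$ are linearly independent, so the copies cannot cancel. A nontrivial parity therefore passes to the next scale. At the last scale its input is uniform and its mean is zero.

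### 1.4 Related work

**Lower bounds for decoders.** The use of geometrically growing blocks, one for each layer, is due to [CPW25]. Their bound has been adapted to hybrid attention [YHL+26] and used in a quantum separation [ADKS26]. Ding [Din26] proves average-case bounds for sparse attention. Kozachinskiy, Opazo and Urrutia [KOU26] study how the position of a query affects causal architectures.

**Order and cryptography.** Finzi et al. [FQJ+26] show, under cryptographic assumptions, that the order of factorization matters to efficient predictors. Related limits on autoregressive models appear in [ABL+26, MMP26]. A secure local pseudorandom generator of large stretch, as studied in [App13], would give a conditional analogue of Theorem 1.1 for efficiently computable decoders. Unconditional generators that are cheaper than their adversaries are known against $\mathsf{AC}^0$ [DVV16]. That setting relies on the hardness of parity, which one layer of our model computes.

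**Tools.** Repeated doubling by Cauchy–Schwarz goes back to Babai, Nisan and Szegedy [BNS92]. Our expansion into products is a factorization-norm argument in the sense of [LS09]. Local generation of bounded independence follows Siegel [Sie04]. Treating light parities with a linear part and heavy parities with a nonlinear part is an idea of Mossel, Shpilka and Trevisan [MST06]. The recursion also resembles the generator of Forbes and Kelley [FK18].

## 2 Preliminaries

**Notation.** Logarithms are base 2, $[m]=\{1,\dots,m\}$, and $[a:b]$ is the set of integers from $a$ to $b$.

A *character* of a vector space over $\mathbb F_2$ is a function $(-1)^{f}$ with $f$ linear. It is *nontrivial* if $f\neq0$. A nontrivial character composed with an affine surjection is again a nontrivial character, up to sign. A character $\chi$ of an array indexed by a set $W$ is a product of characters $\chi_\tau$ of its entries. Its *support* is the set of $\tau\in W$ for which $\chi_\tau$ is nontrivial.

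### 2.1 Transformer

We use the model of [CPW25], with rounding made explicit. Position $0$ holds a start symbol, and positions $1,2,\dots$ hold the input bits. After layer $r$, position $i$ has a $B$-bit state $X_i^{(r)}$. The state $X_i^{(0)}$ is a function of the token.

In layer $r\in[L]$, each of the $H$ heads derives vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb R^d$ from $X_i^{(r-1)}$ and computes exactly
$$\mathbf y_i=\frac{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\,\mathbf v_j}{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}}.\tag{1}$$
Each coordinate is then rounded. That is, the real line is partitioned into at most $2^p$ intervals, and only the interval containing the coordinate is kept. The state $X_i^{(r)}$ is a function of $X_i^{(r-1)}$ and the $Hd$ rounded coordinates. The probability assigned to $x_{t+1}=1$ is a function of $X_t^{(L)}$.

All these functions are arbitrary, and they may depend on $n$ and on the position. This covers positional encodings, residual connections and MLPs of unlimited size.

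**Chain of thought.** Before predicting $x_{t+1}$, the decoder may append $T$ *scratch positions* after position $t$. The initial state of each is a function of the final state of the preceding position. The prediction is read from the last one. Scratch positions are discarded after each prediction. Our bounds also cover sampled scratch tokens, by fixing the sampling randomness.

### 2.2 The generator

Given $n$ and $R$, set
$$\ell=\lceil\log n\rceil+2,\quad k=\lceil\log\log n\rceil,\quad D=33k2^k\ell^2R,\quad w=\big\lfloor (n/D)^{1/k}\big\rfloor .$$
For $j\in[k]$, set $N_j=w^j$ and $h_j=\lfloor N_j/D\rfloor$. For large $n$ we have $w\geq2$. Let $\mathbb F$ be the field of size $2^\ell\ge4n$, identified linearly with $\mathbb F_2^\ell$.

The following standard lemma is proved in Section 4.3.

**Lemma 2.1.** *For $0\le h\le n$, there is a random string in $\{0,1\}^n$, computed from $16\ell h$ uniform bits, such that each coordinate is the XOR of at most $\ell$ of these bits and any $h$ coordinates are independent and uniform.*

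We call such a string an *$h$-track*. For $j\in[k]$, split $[n]$ into consecutive *level-$j$ windows* of length $N_j$, with the last possibly shorter. These partitions are nested.

**Definition 2.2 (The generator $G$).** The seed supplies the following independent objects.

- A uniform *base table* $c:\mathbb Z/N_k\mathbb Z\to\mathbb F^{2^k}$.
- For every level-$j$ window $W$, a *mask* $a_W:W\to\mathbb F^{2^{j-1}}$ and a *multiplier* $b_W:W\to\mathbb F$. Each binary coordinate of either function is a separate $h_j$-track, restricted to $W$.

For $\tau\in[n]$, start from $Y_k(\tau)=c(\tau\bmod N_k)$. For $j=k,\dots,1$, split $Y_j(\tau)\in\mathbb F^{2^j}$ into halves $(v_0,v_1)$. With $W$ the level-$j$ window containing $\tau$, put
$$Y_{j-1}(\tau)=a_W(\tau)+v_0+b_W(\tau)\,v_1.\tag{2}$$
The output $G_\tau$ is the first bit of $Y_0(\tau)\in\mathbb F$.

**Seed length and locality.** There are at most $2n/N_j$ level-$j$ windows, each with at most $2^k\ell$ tracks. The number of seed bits is therefore at most
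$$2^k\ell N_k+\sum_{j=1}^k\frac{2n}{N_j}\cdot2^k\ell\cdot16\ell h_j\le\frac{33k2^k\ell^2\,n}{D}=\frac nR .$$
We pad the seed to length $\lfloor n/R\rfloor$. An output bit reads one entry of $c$, and one mask value and one multiplier value per level. This amounts to $O(2^k\ell^2)=O(\log^3n)$ seed bits, which proves part 1 of Theorem 1.2.

## 3 A Factorization of Causal Attention

Fix an $L$-layer decoder of width $B$, run on at most $n$ input bits, where $n\geq 4$. Put
$$\kappa=3LB\log n .$$
The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 3.1 (Removing one layer).** *Split the positions into consecutive, possibly empty, intervals $P,M,E$, and let $r\in[L]$. If there are scratch positions, assume that $r=L$ and that $E$ contains them and the position just before them. Let $F\in[-1,1]$ be a function of the states of $E$ in layers $0,\dots,r$. Then, on all inputs,*
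$$F=\sum_\nu\lambda_\nu\,\alpha_\nu\,\beta_\nu\,\pi_\nu,\qquad\sum_\nu|\lambda_\nu|\le2^{\kappa|E|},$$
*where*

- *$\alpha_\nu\in[-1,1]$ is a function of the input bits in $P$;*
- *$\beta_\nu\in[-1,1]$ is a function of the states of $M$ in layers $0,\dots,r-1$;*
- *$\pi_\nu$ is a character of the input bits in $E$.*

*Proof.* A *record* lists claimed values for the input bits in $E$ and for all rounded attention outputs of $E$ in layers $1,\dots,r$. There are at most $2^{|E|(1+rB)}$ records. A record determines claimed states for $E$, including the scratch positions, and so determines a value of $F$. Thus $F$ is the sum, over records, of this value times the indicator that the record is true.

By induction on positions and layers, a record is true exactly when two conditions hold.

1. Its input bits are correct.
2. Each of its $|E|rHd$ attention coordinates lies in the claimed interval, when (1) is evaluated using the true states of $P\cup M$ and the claimed states of $E$.

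The indicator of condition 1 is a combination of characters of weight $1$.

Each interval test in condition 2 is a difference of two one-sided tests, possibly constant. The record fixes the query. After clearing the positive denominator, comparing a coordinate of (1) with a threshold $\theta$ means comparing
$$\sum_{j\le i}e^{\langle\mathbf q_i,\mathbf k_j\rangle}(v_j-\theta)=f+g$$
with zero. Here $v_j$ is the relevant coordinate of $\mathbf v_j$, the term $f$ collects the summands from $P$, and $g$ collects the others. By causality, $f$ depends only on the bits in $P$, so it takes at most $2^n$ values. The summands from $E$ are constants, so $g$ depends only on the states of $M$ below layer $r$.

Let $U\in[2^n]$ be the rank of $f$ among its possible values, in increasing order. Let $V\in[0:2^n]$ be the number of those values that fail the test. Then $V$ is a function of $g$, and the test passes exactly when $U>V$. Write both numbers with $n+1$ binary digits, most significant first. The standard expansion of a comparison into equality tests gives
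$$\mathbf 1[U>V]=\sum_{e=1}^{n+1}\ \mathop{\mathbb E}_{z\in\{0,1\}^{e-1}}\Big[U_e(-1)^{\langle z,U_{<e}\rangle}\cdot(1-V_e)(-1)^{\langle z,V_{<e}\rangle}\Big].$$
Hence each interval test is a combination of products $\alpha\beta$ of weight at most $2n+2$.

Both kinds of factor are closed under multiplication. Multiplying the tests and summing over records gives total weight at most
$$2^{|E|(1+rB)}(2n+2)^{|E|rHd}\le2^{3|E|rB\log n}\le2^{\kappa|E|}.\qquad\square$$

## 4 Lower Bound for Prediction

Theorem 1.2 follows from the next statement by a choice of levels, made in Section 4.3.

**Theorem 4.1.** *Let $x_1,\dots,x_m$ be an interval of $G(\sigma)$, read in either direction. Suppose that levels $1\le j_1<\dots<j_L\le k$ satisfy*
$$h_{j_1}\ge8\kappa(T+1),\qquad h_{j_{i+1}}\ge12\kappa N_{j_i}\quad(1\le i<L).\tag{3}$$
*Then the advantage of the decoder on every bit is at most $2^{-h_{j_1}/8}$.*

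**Notation.** Number the positions in reading order, and restrict all windows to these positions. Fix the target bit $x_{t+1}$. Let $W_i$ be the level-$j_i$ window containing $t+1$, and let $W_0=\emptyset$. For $i\in[L]$ define
$$M_i=(W_i\setminus W_{i-1})\cap[1:t-1],\qquad P_i=[0:t-1]\setminus W_i .$$
The prefix seen by the decoder consists of the consecutive intervals $P_L,M_L,\dots,M_1,\{t\}$. For $i<L$ we have $P_i=P_{i+1}\cup M_{i+1}$.

Let $u_i$ be the mask and multiplier of $W_i$. Fix all seed bits except those that determine $c,u_1,\dots,u_L$. By the triangle inequality, it suffices to prove the bound under every such fixing. Write
$$Z_i=(c,u_{i+1},\dots,u_L),\qquad\Psi_i=Y_{j_i}|_{W_i},\qquad\Phi_i=Y_{j_i-1}|_{W_i}.$$
So $\Psi_i$ and $\Phi_i$ are the input and output of step (2) on $W_i$.

For a fixed mask and multiplier, (2) is an affine surjection. Also, $u_i$ affects only positions in $W_i$. This gives three facts.

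- **(F1)** The array $\Psi_i$ and all bits outside $W_i$ are functions of $Z_i$.
- **(F2)** For $\tau\in W_i\setminus W_{i-1}$, the bit $x_\tau$ is a fixed nonconstant affine function of $\Phi_i(\tau)$.
- **(F3)** For $i<L$ and $\tau\in W_i$, the vector $\Psi_i(\tau)$ is the image of $\Phi_{i+1}(\tau)$ under a fixed affine surjection. The array $\Psi_L$ is uniform, since distinct positions of $W_L$ read distinct entries of $c$.

**Definition 4.2.** For $i\in[L]$, let $\delta_i$ be the supremum of $\big|\mathbb E[\chi(\Phi_i)\,\alpha\,\beta]\big|$ over

- characters $\chi$ whose support is not contained in $M_i$;
- functions $\alpha\in[-1,1]$ of $Z_i$;
- functions $\beta\in[-1,1]$ of the states of $M_i$ in layers $0,\dots,L-i$.

All three factors are determined by $(Z_i,u_i)$. Set $\delta_{L+1}=0$.

**Lemma 4.3.** *The advantage on $x_{t+1}$ is at most $2^{\kappa(T+1)}\delta_1$.*

**Lemma 4.4 (Main lemma).** *For every $i\in[L]$,*
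$$\delta_i^2\le2^{-h_{j_i}}+2^{2\kappa N_{j_i}}\,\delta_{i+1}.$$

*Proof of Theorem 4.1.* We show by downward induction that $\delta_i\le2^{-h_{j_i}/4}$. For $i=L$, the second term in Lemma 4.4 is zero. For $i<L$, the induction hypothesis and (3) bound it by
$$2^{2\kappa N_{j_i}-3\kappa N_{j_i}}\le2^{-N_{j_i}}\le2^{-h_{j_i}}.$$
In both cases $\delta_i^2\le2^{1-h_{j_i}}\le2^{-h_{j_i}/2}$, because $h_{j_i}\ge2$. Lemma 4.3 and (3) now bound the advantage by $2^{h_{j_1}/8-h_{j_1}/4}$. $\square$

### 4.1 The initial step

*Proof of Lemma 4.3.* Let $F$ be the probability that the decoder assigns to $0$ minus the probability that it assigns to $1$. The advantage is $|\mathbb E[(-1)^{x_{t+1}}F]|$.

Apply Lemma 3.1 with $r=L$, $P=P_1$, $M=M_1$, and with $E$ consisting of position $t$ and the $T$ scratch positions. It remains to bound each
$$\big|\mathbb E[(-1)^{x_{t+1}}\alpha_\nu\beta_\nu\pi_\nu]\big|$$
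by $\delta_1$, where $\pi_\nu$ is $1$ or $(-1)^{x_t}$.

By (F1), $\alpha_\nu$ is a function of $Z_1$. By (F2), $(-1)^{x_{t+1}}$ is, up to sign, a character of $\Phi_1$ with support $\{t+1\}$. If $t\in W_1$, absorb $\pi_\nu$ into this character, again by (F2). Otherwise absorb it into $\alpha_\nu$, by (F1). In both cases the support still contains $t+1\notin M_1$, so Definition 4.2 applies. $\square$

### 4.2 Inductive step

We prove Lemma 4.4. Fix $\chi,\alpha,\beta$ as in Definition 4.2. Write $h=h_{j_i}$ and $u_i=(a,b)$.

**Step 1: Doubling the window.** Let $(a',b')$ be an independent copy of $(a,b)$. Let $\Phi_i'$ and $\beta'$ be the values obtained from this copy and the same $Z_i$. Since $\alpha$ depends only on $Z_i$, Cauchy–Schwarz gives
$$\big|\mathbb E[\chi(\Phi_i)\alpha\beta]\big|^2\le\mathbb E_{Z_i}\Big[\big(\mathbb E_{u_i}[\chi(\Phi_i)\beta]\big)^2\Big]=\mathbb E\big[\chi(\Phi_i)\chi(\Phi_i')\,\beta\beta'\big].\tag{4}$$

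**Step 2: Fixing the multipliers.** Call $(b,b')$ *bad* if $b(\tau)=b'(\tau)$ at $h$ or more positions of $W_i$. By $h$-wise independence, this has probability at most $n^h|\mathbb F|^{-h}\le2^{-h}$. The integrand in (4) is bounded by $1$, so bad pairs contribute at most $2^{-h}$.

From now on, condition on a pair $(b,b')$ that is not bad. The variables $a$, $a'$ and $Z_i$ remain independent, with their original distributions.

**Step 3: Removing a layer.** If $i<L$, apply Lemma 3.1 to the prefix $P_{i+1},M_{i+1},M_i$ with $r=L-i$. This gives
$$\beta=\sum_\nu\lambda_\nu\alpha_\nu\beta_\nu\pi_\nu,\qquad\sum_\nu|\lambda_\nu|\le2^{\kappa N_{j_i}}.$$
If $i=L$, then $\beta$ depends only on the input bits in $M_L$. In that case use its Fourier expansion, which has the same form with $\alpha_\nu=\beta_\nu=1$. Its weight will not matter.

The expansion is an identity, so it also applies to $\beta'$. By causality and (F1), all the factors $\alpha_\nu$ and $\beta_\nu$ are functions of $Z_i$. They therefore take the same values in both copies.

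By (F2), $\chi(\Phi_i)\pi_\nu=\pm\psi_\nu(\Phi_i)$ for a character $\psi_\nu$ that agrees with $\chi$ outside $M_i$. In particular, $\psi_\nu$ has nonempty support. The conditional value of (4) is thus a sum over pairs $(\nu,\mu)$ of the terms
$$\pm\lambda_\nu\lambda_\mu\;\mathbb E\big[\psi_\nu(\Phi_i)\,\psi_\mu(\Phi_i')\cdot\alpha_\nu\alpha_\mu\cdot\beta_\nu\beta_\mu\big].\tag{5}$$

**Step 4: Averaging over the masks.** Fix a pair $(\nu,\mu)$, and write $\psi=\psi_\nu$ and $\psi'=\psi_\mu$. Define a character $\xi$ of $\Psi_i$ by
$$\xi_\tau(v_0,v_1)=\psi_\tau\big(v_0+b(\tau)v_1\big)\,\psi'_\tau\big(v_0+b'(\tau)v_1\big).$$
By (2) and independence, the expectation in (5) equals
$$\mathbb E[\psi(a)]\cdot\mathbb E[\psi'(a')]\cdot\mathbb E\big[\xi(\Psi_i)\cdot\alpha_\nu\alpha_\mu\cdot\beta_\nu\beta_\mu\big].\tag{6}$$
If the support of $\psi$ has size at most $h$, then $\mathbb E[\psi(a)]=0$, because the support is nonempty and $a$ is $h$-wise uniform.

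Otherwise, since $(b,b')$ is not bad, the support contains a position $\tau$ with $b(\tau)\ne b'(\tau)$. At this position the map
$$(v_0,v_1)\mapsto\big(v_0+b(\tau)v_1,\ v_0+b'(\tau)v_1\big)$$
is a linear bijection. Hence $\xi_\tau$ is nontrivial.

**Step 5: Passing to the next scale.** Suppose that $\xi$ is nontrivial. If $i=L$, the last factor in (6) is $\mathbb E[\xi(\Psi_L)]$, which is zero by (F3).

If $i<L$, then (F3) shows that $\xi(\Psi_i)$ is, up to sign, a character of $\Phi_{i+1}$. Its support is a nonempty subset of $W_i$, which is disjoint from $M_{i+1}$. The product $\alpha_\nu\alpha_\mu$ depends only on the bits in $P_{i+1}$, and hence only on $Z_{i+1}$. The product $\beta_\nu\beta_\mu$ depends only on the states of $M_{i+1}$ in layers up to $L-i-1$. By Definition 4.2, the last factor in (6) has magnitude at most $\delta_{i+1}$.

In every case, (6) has magnitude at most $\delta_{i+1}$. Summing (5) over $(\nu,\mu)$ and adding the contribution of bad pairs proves Lemma 4.4. $\square$

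### 4.3 Remaining proofs

*Proof of Lemma 2.1.* For $h=0$, take the zero string. Otherwise use $\ell$ tables, each holding $16h$ uniform bits. Wire every output coordinate to one cell in each table, chosen independently at random, and output the XOR of these cells.

Fix a set of $e$ coordinates, with $1\le e\le h$. Their XOR is identically zero only if, in every table, at least $e/2$ of their $e$ choices repeat an earlier choice. Given the earlier choices, a repeat has probability at most $1/16$. So for one table the event has probability at most $2^e16^{-e/2}=2^{-e}$.

A union bound over all sets gives failure probability at most $\sum_{e\ge1}n^e2^{-e\ell}\le1/3$. Fix a wiring that does not fail. Any $h$ coordinates are then linearly independent forms in uniform bits, so they are independent and uniform. $\square$

*Proof of Theorem 1.2, part 2.* Let $\Lambda=24\kappa D$. For large $n$ we have $\Lambda\le BR\log^5n$. Let $j_1$ be the least integer with $w^{j_1}\ge\Lambda(T+1)n^{\varepsilon/2}$, and let $j_{i+1}$ be the least integer with $w^{j_{i+1}}\ge\Lambda w^{j_i}$.

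We check that $j_L\le k$. The bound on $L$ gives $w^L\le n^{L/k}\le n^{\varepsilon/4}$ and $(\log^5n)^L=n^{o(1)}$. Therefore
$$w^{j_L}\le(w\Lambda)^L(T+1)n^{\varepsilon/2}\le\frac{n^{1-\varepsilon/4+o(1)}}{R},\qquad\text{while}\qquad w^k\ge\frac{n}{2^kD}=\frac{n^{1-o(1)}}{R}.\tag{7}$$
So $j_L\le k$ for large $n$.

At the chosen levels, $h_j\ge N_j/(2D)$. Hence $h_{j_1}\ge12\kappa(T+1)n^{\varepsilon/2}$ and $h_{j_{i+1}}\ge12\kappa N_{j_i}$. Theorem 4.1 bounds the advantage by $2^{-h_{j_1}/8}\le2^{-n^{\varepsilon/2}}$. $\square$

**Remark 4.5 (Explicit wiring).** Lemma 2.1 is the only non-explicit ingredient. For fixed $L$ and $\varepsilon$, it can be replaced using the expanders of [GUV09]. For every constant $\eta>0$ and $1\le h\le n$, they give an explicit bipartite graph with $n$ left vertices, left degree $\Delta=(\log n)^{O(1+1/\eta)}$ and at most $\Delta^2h^{1+\eta}$ right vertices. Every left set $S$ of size at most $h$ has at least $\frac34\Delta|S|$ neighbors.

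Such a set, if nonempty, has a neighbor adjacent to exactly one of its members. Placing uniform bits on the right and taking XORs over neighborhoods therefore gives $h$-wise independence. Enlarge $D$ by a factor $n^{\eta+o(1)}$ to keep the seed length. With $\eta=\varepsilon/(8L+8)$, the slack in (7) absorbs this change, and the locality stays polylogarithmic.

## Appendix A: Missing proofs from Section 1

Let $s=\lfloor n/R\rfloor$. Let $\mathcal D_{n,R}$ be the distribution, for uniform $\sigma$, of the text
$$\sigma_1,\dots,\sigma_s,\ G_{n-s}(\sigma),\dots,G_1(\sigma).$$

**Generating the text with one layer.** We use retrieval heads as in [CPW25]. Position $j$ has its token as value, with value $0$ for the start symbol. Its key is the binary encoding $\mathrm{bin}(j)\in\{\pm1\}^\ell$. Under the query $\ell\cdot\mathrm{bin}(j)$, position $j$ scores at least $2\ell$ more than any other. The other positions receive total attention at most $ne^{-2\ell}<1/4$, so rounding recovers token $j$.

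At positions $t<s$, the decoder outputs probability $1/2$. At positions $t\ge s$, the next token depends on $O(\log^3n)$ seed bits at known addresses. The decoder fetches each with one head, evaluates (2), and outputs probability $0$ or $1$. With $d,p=O(\log n)$, the width is $O(\log^5n)$, and the loss is exactly $s$. The addresses can be stored in the positional encoding, so all positions can share the same linear query, key and value maps.

**Loss on the reversal.** The reversed text begins with $G_1(\sigma),\dots,G_{n-s}(\sigma)$. Suppose the advantage on each of these bits is at most $\delta\le1/(2n)$. By Jensen's inequality, each contributes loss at least $-\log\frac{1+\delta}{2}\ge1-2\delta$. The other bits contribute nonnegative loss. The total is therefore at least $n-s-1$.

**Proof of Theorem 1.1.** Take $\mathcal D_n=\mathcal D_{n,R}$ with $R=\log n$. For constant $L$ we have $R^{L+1}=n^{o(1)}$, so Theorem 1.2 applies with $\varepsilon/2$ in place of $\varepsilon$. Both parts follow from the preceding paragraphs. $\square$

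**Proof of Corollary 1.3.** Take $R=n^\gamma$ and $T=0$. For $B\le n^\gamma$ we have $B^LR^{L+1}\le n^{(2L+1)\gamma}=n^{1-\gamma}$. Apply Theorem 1.2 with $\varepsilon=\gamma$. $\square$

**Proof of Corollary 1.4.** Use the decoder above with $R=\log n$ and prompt $\sigma$. The unrestricted predictor takes a majority vote among the prompts consistent with the bits seen so far. Each mistake at least halves their number, so it makes at most $s$ mistakes.

The continuation is an interval of $G(\sigma)$ read backward. By Theorem 1.2 with $\varepsilon=1/2$, a small constant-depth decoder errs on each bit with probability at least $1/2-2^{-n^{1/4}}$. Sum over the $n-s$ bits. $\square$

**Proposition A.1.** *Let $s\ge\log n$ be an integer. Any distribution on $\{0,1\}^n$ supported on at most $2^s$ strings, and hence also its reversal, is generated exactly by a one-layer decoder of width $O(s\log n)$.*

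*Proof.* Among strings in the support, there are at most $n2^{2s}\le2^{3s}$ pairs of distinct prefixes of equal length. Pad prefixes with zeros to length $n$. A random binary matrix $A$ with $3s+1$ rows maps a given pair to the same vector over $\mathbb F_2$ with probability $2^{-3s-1}$. So some $A$ separates every pair.

Use one head with uniform attention. The value at position $j$ is $x_j$ times the $j$-th column of $A$, and the start symbol has value zero. With $O(\log n)$ bits of precision, position $t$ recovers the integer sum of these values and reduces it modulo 2. The result identifies the prefix, so the output map can return the true conditional probability. $\square$
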